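# A lower bound of order $N^{-1/10}$ for the overlap gap of typical threshold minima in the $p$-spin spherical model

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the threshold energy, the constrained complexity of the $p$-spin spherical model vanishes as $(1-q)^5$, which suggests that threshold states coalesce. We prove a limit to this coalescence at finite size $N$. In the isotropic Gaussian model with $p\ge3$, with high probability, almost every local minimum has no other local minimum at $1-q\le\tau N^{-1/10}$, for any $\tau$ below an explicit constant $\tau_p$. We also compute, to order $\sqrt N$, the logarithm of the mean number of minima at this scale around a minimum of typical energy. It changes sign exactly at $\tau_p$, so the exponent and the constant are optimal for the annealed count. We do not prove that a neighbour typically exists beyond $\tau_p$.

## 1. Introduction.

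Cavagna, Giardina and Parisi [1] probed the $p$-spin spherical model by fixing one state and counting the others at overlap $q$ with it. We normalize overlaps so that the self overlap is one. Below the threshold energy $E_{th}$ their count stops at a value $q_{last}<1$. At the threshold they found a constrained complexity $\Sigma_c(q)\sim(1-q)^5$, positive up to $q=1$, and concluded that threshold states are not separated from one another.

The problem we address is how far this conclusion extends at finite $N$. Taken literally, the count $e^{N\Sigma_c(q)}$ provides neighbours down to $1-q\sim N^{-1/5}$.

Later work has refined the count at the exponential scale. Ros, Biroli and Cammarota [2] found with replicas that the quenched and annealed counts agree, and determined the stability of the neighbours. Triplets were studied in [3]. Kent-Dobias [4] treated mixed models and found a cubic law at the threshold when the energy of the neighbour is free. He also noted that such computations allow a few marginal minima at subextensive distance. Rigorous one-point and two-point counts are due to Auffinger, Ben Arous and Černý [5] and to Subag [6]. None of these works bounds $1-q_{last}$ at the threshold.

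We show that for almost all minima $1-q_{last}$ is at least of order $N^{-1/10}$. The reason is the positivity of the Hessian, which has no cost at order $N$ but has one at order $\sqrt N$. Most minima have an energy density above $E_{th}$ by an amount of order $N^{-1/2}$, and are stable only because their spectrum is compressed. This effect appears in Fyodorov's asymptotics for the mean number of minima [7] and in [8]. We prove that the compression is forgotten over a distance $1-q\ll N^{-1/10}$. A neighbour must then be compressed anew or lie at a lower energy. Both options cost $e^{-c\sqrt N}$, and the entropy $N(1-q)^5$ has to pay for it.

Two restrictions should be stressed. We count strict local minima with equal weights, and not saddles. We also use the isotropic Hamiltonian, in which repeated indices are allowed. At this precision we make no claim for the version with distinct indices.

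Section 2 states the results and gives the counting formulas. Section 3 contains the estimates on the Hessian. Section 4 proves the gap, and Section 5 shows where it ends for the annealed count. Section 6 lists open questions. Appendix A proves that the number of minima is close to its mean.

## 2. The constrained complexity of the minima.

Fix $p\ge3$ and let
$$H(s)=-(2N^{p-1})^{-1/2}\sum_{i_1,\dots,i_p=1}^N J_{i_1\dots i_p}s_{i_1}\cdots s_{i_p},\qquad |s|^2=N,$$
with independent standard Gaussian couplings. The overlap is $q=s\cdot s'/N$. Put
$$n=N-1,\qquad a=p-1,\qquad b=\frac{p-1}{p},\qquad \theta=\frac{p-2}{p}.$$
The field $f(\sigma)=\sqrt{2/N}\,H(\sqrt N\sigma)$ on the unit sphere $S^n$ has covariance $q^p$. We measure energies by
$$y=-f/\sqrt{nb}=2-x/\sqrt n .$$
The energy density is $\frac y2\sqrt{n/N}\,E_{th}$, with $E_{th}=-\sqrt{2b}$. We call a minimum *regular* if $|x-x_*|\le n^{-1/20}$, where $x_*=\sqrt{8\theta}$. Regular minima are therefore threshold states.

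Let $\mathcal N$ be the number of local minima. Let $q_{last}(s)$ be the largest overlap of a minimum $s$ with another minimum, of any energy. Define
$$A_p=\frac{p^2(p-2)^3}{1440},\qquad B_p=\Big(\sqrt2-\frac23\Big)\theta^{3/2},\qquad \tau_p=(B_p/A_p)^{1/5}.$$
For example, $\tau_3\approx1.87$.

**Theorem 1.** *Let $0<\tau<\tau_p$. With probability tending to one, all local minima except a fraction at most $\exp(-N^{1/200})$ are regular and satisfy*
$$1-q_{last}(s)>\tau N^{-1/10}.$$

**Theorem 2.** *For $\tau>0$, let $\mathcal N_2(\tau)$ count the ordered pairs of minima $(s,s')$ with $s$ regular and $\tau/2\le N^{1/10}(1-q)\le\tau$. Then*
$$\lim_{N\to\infty}\frac1{\sqrt N}\log\frac{\mathbb E\,\mathcal N_2(\tau)}{\mathbb E\,\mathcal N}=A_p\tau^5-B_p .$$

Throughout, $n$ is large, and $C,c$ are positive constants independent of $n$.

**One point.** Let $M_\ell$ be the $\ell\times\ell$ GOE matrix with density proportional to $e^{-n\operatorname{tr}M^2/4}$, and set
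$$F_y(M)=\det(y-M)\,\mathbf 1\{y-M>0\}.$$
This function is log-concave in $M$. The Hessian of $f$ at a point is $\sqrt{npa}\,(y-M_n)$, and $y$, $M_n$ and the gradient are independent [5]. By the Kac–Rice formula, the mean density of minima in $y$ is
$$\Omega\,\gamma(y)\,\mathbb EF_y(M_n),\qquad \Omega=|S^n|\Big(\frac{na}{2\pi}\Big)^{n/2}=n^{O(1)}(ea)^{n/2},\tag{2.1}$$
where $\gamma$ is the centred Gaussian density of variance $1/(nb)$.

**Two points.** For $|q|<1$ put
$$t=1-q,\qquad w=q^{p-2},\qquad U=\sum_{j=0}^{p-2}q^{2j},\qquad r=q^p-aw(1-q^2).$$
The mean density of ordered pairs of minima in $(q,y_1,y_2)$ is
$$\mathcal K=\Omega^2\frac{|S^{n-1}|}{|S^n|}\,\frac{U^{-(n-1)/2}}{\sqrt{(1-q^2)(1-r^2)}}\;\gamma_q(y_1,y_2)\,\mathbb E_q[F_1F_2].\tag{2.2}$$
Here $1-r^2\asymp1-q^2$. The density $\gamma_q$ is conditional on both gradients vanishing, and $\mathbb E_q$ is conditional also on $y_1,y_2$.

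At each point, take the last tangent vector along the great circle through the two points. The Schur complement formula gives
$$F_i=\hat F_i\,\big(d_i-v_i^T(y_i-\hat M_i)^{-1}v_i\big)_+,\qquad \hat F_i=F_{y_i}(\hat M_i),\tag{2.3}$$
where $(v_i,d_i)$ is the last column of the normalized Hessian. Write $y_\pm=(y_1\pm y_2)/2$ and $d_\pm=(d_1\pm d_2)/2$. Given that the gradients vanish, the following three Gaussian families are independent.

1. The matrices $\hat M_1,\hat M_2$ are copies of $M_{n-1}$ with correlation $w$.
2. The vectors $v_1,v_2$ are centred, each with covariance $\omega/n$ times the identity, where $\omega=1-aw^2/U$.
3. The pairs $(y_+,d_+)$ and $(y_-,d_-)$ are centred and independent, with
$$\operatorname{Var}y_\pm=\frac{V_\pm}{2nb},\qquad V_\pm=\frac{(1-q^2)(U\pm aw)}{1\mp r},\qquad \mathbb E_q\,d_+=\frac{\omega\,U\,y_+}{U+aw}.\tag{2.4}$$

This is the conditioning of [6]. To check it, restrict $f$ and its first and second normal derivatives to the great circle. These are independent stationary processes, with covariances $k(\phi)=\cos^p\phi$, $p\cos^{p-1}\phi$ and $pa(1+\delta_{ij})\cos^{p-2}\phi$. With $j=k''+pk$, regression gives
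$$r=-\frac{k''}p,\qquad V_\pm=1\pm k-\frac{k'^2}{p\pm k''},\qquad \mathbb E_qd_+=y_+\Big[1-\frac{j-j'k'/(p+k'')}{pV_+}\Big],$$
which reduce to the formulas above.

On the circle, $f$ is a trigonometric polynomial of degree $p$. Its derivative vanishes at the two points and at their antipodes. Let $\Lambda$ be the norm of its coefficients, whose conditional covariance is bounded. Rolle's theorem, applied to $f$ and to its even part about the midpoint, gives
$$|d_i|\le C\Lambda\sqrt{(1-q^2)/n},\qquad |d_+|\le C\Lambda t/\sqrt n .\tag{2.5}$$
As $t\to0$ we have $\omega\asymp t$ and $V_-\asymp t^3$. Consequently
$$\operatorname{Var}_qd_+\le Ct^2/n,\qquad \operatorname{Var}_qd_-\le Ct/n,\qquad |\mathbb E_qd_-|\le C|y_-|/t .\tag{2.6}$$

**The fifth power.** Define
$$h=1-\frac1{V_+}=\frac{w(U-1)}{(1+w)(U+aw)},\qquad g(y)=n\Big(\frac{y^2}4-\frac12\Big),$$
$$\Sigma(y)=\tfrac12\log a-\tfrac14\theta y^2,\qquad \Sigma_c(q)=\Sigma(2)-\tfrac12\log U+4bh .$$
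The function $\Sigma_c$ is the threshold constrained complexity of [1]. With $q=e^{-z}$ it reads
$$\Sigma_c=\frac{(a-1)z}2-\frac12\log\frac{\sinh az}{a\sinh z}-\theta+2b\,\frac{e^{-z}-e^{-az}}{\sinh az+a\sinh z}.$$
The even part of the last term is $\theta+(a^2-1)z^2/12-(a^4-1)z^4/360+O(z^6)$. To this order it cancels the second and third terms. The odd part is $-\frac12(a-1)z\,[1-(a^2-1)^2z^4/720+O(z^6)]$. Hence
$$\Sigma_c(q)=A_pt^5+O(t^6).\tag{2.7}$$

## 3. The spectrum of the dominant minima.

Let $P_\ell(y)=\mathbb P(M_\ell<y)$, $P=P_{n+1}$ and $I(x)=x_+^3/24$. The cubic cost $I$ is the familiar left tail of the largest eigenvalue [9–12]. We derive it together with the finer information that we need.

**Lemma 1.** *For $\ell\ge n$ and $0\le\delta\le1$,*
$$(\log P_\ell)'(2-\delta)\ge\tfrac18n^2\delta^2(1-\delta/8),\qquad P_\ell(2-\delta)\le e^{-n^2\delta^3(1-\delta/8)/24}.\tag{3.1}$$
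*For $\ell\in\{n-1,n\}$, $k\in\{1,2,4\}$ and all $y$,*
$$\mathbb EF_y(M_\ell)^k\le n^Ce^{C|y|}e^{kg(y)}P_{\ell+k}(y+1/n).\tag{3.2}$$
*Moreover $\mathbb EF_y(M_n)=n^{O(1)}e^{g(y)}P'(y)$, with a prefactor independent of $y$.*

*Proof.* Up to a constant, $P_\ell(y)$ is the integral of $\prod_{i<j}|\lambda_i-\lambda_j|\,e^{-n\sum(\lambda_i-y)^2/4}$ over $\lambda_i>0$. Thus $(\log P_\ell)'=\frac n2\langle\sum(\lambda_i-y)\rangle$, where the brackets denote the average with this weight.

Integrate by parts against the field $\lambda_i/(\lambda_i+\zeta)$, with $\zeta>0$. There is no boundary term. With $S=\sum(\lambda_i+\zeta)^{-1}$ we get
$$(\log P_\ell)'=\frac\zeta2\Big\langle S^2+\sum(\lambda_i+\zeta)^{-2}+n\ell-n(y+\zeta)S\Big\rangle\ge\frac{n^2\zeta}2\Big(1-\frac{(y+\zeta)^2}4\Big).$$
Taking $\zeta=\delta/2$ and integrating gives (3.1).

Let $Z_\ell$ normalize the eigenvalue density of $M_\ell$. Mehta's integral and Stirling's formula give $Z_\ell/Z_{\ell+1}=n^{O(1)}e^{n/2}$ for $\ell=n+O(1)$. The last claim follows from
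$$P'(y)=(n+1)(Z_n/Z_{n+1})\,e^{-ny^2/4}\,\mathbb EF_y(M_n).$$
For (3.2), restrict the integral defining $P_{\ell+k}(y+1/n)$ to $k$ eigenvalues in $[y,y+1/n]$ and $\ell$ eigenvalues below $y$. The interaction between the two groups is at least $F_y^k$. The integral over the first group is at least $n^{-C}e^{-C|y|-kny^2/4}$. ∎

For a function $F\ge0$ of a standard Gaussian vector, let $W(F)$ be the quadratic Wasserstein distance between the Gaussian law and its tilt by $F/\mathbb EF$. The matrix $M_\ell$ is standard Gaussian for the squared norm $\frac n2\operatorname{tr}M^2$. For $M<y$ and a standard Gaussian vector $\xi$, put
$$\psi_y(M)=\mathbb P_\xi\big(\xi^T(y-M)^{-1}\xi\le n(1-n^{-1/5})\big).$$

**Lemma 2.** *Fix $L$. Uniformly for $|x|\le L$ and $\ell\in\{n-1,n\}$:*

*(a) $\log\mathbb EF_y(M_\ell)=g(y)-\sqrt n\,I(x)+O(n^{0.34})$;*

*(b) $W(F_y)^2\le n^{0.38}$;*

*(c) $\log\mathbb E[F_y\psi_y]\ge g(y)-\sqrt n\,I(x)-o(\sqrt n)$.*

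The point of (b) is that the transport cost of the compression is much smaller than its probability cost, which is of order $\sqrt n$.

*Proof.* By [13], $M_\ell$ has the same spectral law as a tridiagonal matrix $T_\ell$ with independent entries. Its diagonal entries are $\alpha_i\sim\mathcal N(0,2/n)$ and its off-diagonal entries are $\beta_i\sim\chi_{\ell-i}/\sqrt n$. We tilt this model and estimate its quadratic form in the manner of [10, 11].

*The tilt.* Put $\delta=x_+/\sqrt n+n^{-0.66}$ and $e_i=(\delta-i/n)_+$. Let $T'$ have entries $\alpha_i-e_i/2$ and $(1-e_i/4)\beta_i$. Each of these two changes has relative entropy at most $(1+O(\delta))ne_i^2/16$. The total is at most
$$n^2\delta^3/24+O(1)=\sqrt n\,I(x)+O(n^{0.34}).\tag{3.3}$$

*The top eigenvalue.* Let $v$ be a unit vector and $|\nabla v|^2=\sum(v_{i+1}-v_i)^2$. First replace $\alpha_i$ by $0$ and $\beta_i$ by $\sqrt{(\ell-i)/n}\le1-i/(2n)$. Use $2v_iv_{i+1}=v_i^2+v_{i+1}^2-(v_{i+1}-v_i)^2$. The coefficient of $v_i^2$ is then at most $2-\max(\delta,i/n)+C/n$. So the form is at most
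$$2-\delta+C/n-c|\nabla v|^2,$$
where for $i\ge n/2$ the gradient term is supplied by the excess $i/n-\delta$.

Now restore the noise. Outside an event of probability $O(n^{-10})$, its sums over intervals of length at most $2n^{1/3}$ are bounded by $n^{-1/3}\log n$. Summation by parts on blocks of length between $n^{1/3}$ and $2n^{1/3}$ bounds its contribution by $Cn^{-1/3}(n^{-1/3}+|\nabla v|)\log n$. Therefore
$$T'\le2-\delta+Cn^{-2/3}\log^2n\le y-n^{-2/3}.\tag{3.4}$$

*The other eigenvalues.* Let $\mu_j$, $\mu_j'$ and $\bar\mu_j$ be the eigenvalues of $T_\ell$, those of $T'$, and the semicircle quantiles, all in decreasing order. Put $\hat\jmath=\min(j,\ell+1-j)$. The rigidity theorem [14] states that, for any fixed $\epsilon>0$, outside an event of probability $O(n^{-10})$,
$$|\mu_j-\bar\mu_j|\le n^{-2/3+\epsilon}\hat\jmath^{-1/3}\quad\text{for all }j.$$
Take $\epsilon$ small. Let $\mathcal G$ be the event on which this and (3.4) hold and every noise entry is at most $n^{-1/2}\log n$. It has probability $1-O(n^{-10})$.

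On $\mathcal G$, the difference $T_\ell-T'$ has norm $O(n^{-1/2})$ and trace norm $O(1)$. Hence
$$\max_j|\mu_j-\mu'_j|\le Cn^{-1/2},\qquad\sum_j|\mu_j-\mu_j'|\le C .\tag{3.5}$$
The two matrices differ only in a top block of size $m=O(\sqrt n)$. Both blocks are within $Cn^{-1/2}\log n$ of the adjacency matrix of a path, whose eigenvalues are $2\cos(\pi j/(m+1))$. An interval of length $\eta$ contains at most $1+Cm\sqrt\eta$ of these. Detaching the block is a perturbation of rank two. Thus the eigenvalue counting functions of $T_\ell$ and $T'$ differ by $O(n^{1/4}\log n)$.

With rigidity, and with (3.5) for $\hat\jmath=O(n^{1/4}\log n)$, this gives
$$|\mu_j-\mu_j'|\le Cn^{-5/12}\hat\jmath^{-1/3}\log n .$$
Sum the squares directly for $\hat\jmath\le n^{5/8}$. For the other indices, multiply the largest term by the sum in (3.5). We obtain
$$n\sum_j(\mu_j-\mu'_j)^2\le Cn^{3/8}\log^2n.\tag{3.6}$$

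The function $\mu\mapsto\log\max(|y-\mu|,1/n)$ has variation $O(\log n)$ on bounded intervals. The logarithmic potential of the semicircle at $y$ is $y^2/4-1/2-O((y-2)_+^{3/2})$. The bound on the counting functions and (3.4) then give
$$\log F_y(T')\ge g(y)-Cn^{1/4}\log^2n.\tag{3.7}$$

*Parts (a) and (b).* Let $\nu'$ be the law of $T'$, conditioned on $\mathcal G$ and conjugated by a uniform orthogonal matrix. Its entropy relative to the GOE still obeys the bound (3.3). Let $\nu$ be the GOE tilted by $F_y$. By (3.7),
$$0\le\mathrm{KL}(\nu'|\nu)\le\sqrt n\,I(x)-g(y)+\log\mathbb EF_y+O(n^{0.34}).$$
By Lemma 1 the right side is at most $Cn^{0.34}$. This proves (a).

Since $\nu$ is a log-concave tilt of the standard Gaussian, it satisfies Talagrand's inequality $W_2(\nu',\nu)^2\le2\,\mathrm{KL}(\nu'|\nu)$ [15]. By (3.6), the squared distance from $\nu'$ to the GOE is $O(n^{3/8}\log^2n)$. The triangle inequality proves (b).

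*Part (c).* By the same entropy inequality, it suffices to show $\log\psi_y(T')\ge-o(\sqrt n)$ on $\mathcal G$. In the eigenbasis, require $|\xi_j|\le1/n$ for $j\le n^{0.45}$. This has probability $e^{-o(\sqrt n)}$ and, by (3.4), makes these terms negligible.

The semicircle integral of $(2-\mu)^{-1}$ equals one, and $2-\bar\mu_j\asymp(j/n)^{2/3}$. Rigidity and (3.5) give
$$\frac1n\sum_{j>n^{0.45}}\frac1{y-\mu_j'}\le1-cn^{-11/60}+O(n^{-19/60}).$$
The same sum weighted by $\xi_j^2$ has variance $O(n^{-49/60})$. Since $11/60<1/5$, Chebyshev's inequality completes the proof. ∎

We can now locate the minima. By Lemmas 1 and 2, $\log P(y)=-\sqrt nI(x)+O(n^{0.34})$ for bounded $x$, and the density (2.1) equals $n^{O(1)}e^{n\Sigma(y)}P'(y)$. The function $\theta x-I(x)$ has a unique, nondegenerate maximum at $x_*$. Using (3.1) and (3.2) for the tails, we obtain
$$\log\mathbb E\mathcal N=n\Sigma(2)+\sqrt n\,[\theta x_*-I(x_*)]+O(n^{0.34}),$$
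$$\mathbb E\,\#\{\text{non-regular minima}\}\le e^{-cn^{0.4}}\,\mathbb E\mathcal N .\tag{3.8}$$
Put $\mathfrak m(y)=e^{n\Sigma(y)}P(y+1/n)/\mathbb E\mathcal N$. For bounded $x$,
$$\mathfrak m(y)\le n^C,\qquad\log\mathfrak m(y)=\sqrt n\,[\theta x-I(x)-\theta x_*+I(x_*)]+O(n^{0.34}).\tag{3.9}$$
The first bound follows by integrating (2.1) over $[0,y+1/n]$, where $\Sigma$ is decreasing.

The next lemma turns a small transport cost into a loss of memory.

**Lemma 3.** *Let $u,F$ be nonzero continuous log-concave functions of a standard Gaussian vector, with $\mathbb Eu=1$. For $k\ge1$,*
$$\log\|u\|_k\le(k-1)\,\mathbb E[u\log u].\tag{3.10}$$
*If $M,M'$ are standard Gaussian vectors with correlation $\rho\in[0,1)$, then*
$$\mathbb E[F(M)F(M')]\le(\mathbb EF)^2\exp\Big(\frac{\rho\,W(F)^2}{1-\rho}\Big).\tag{3.11}$$

*Proof.* Chen [16, Theorem 1] proved that $\lambda^{-1}\log\mathbb Ee^{\lambda G}$ is convex in $\lambda\in\mathbb R$ for every convex Lipschitz function $G$ of a Gaussian vector. Approximate $-\log u$ from below by such functions and take $\lambda=-k$. It follows that $\log\|u\|_k$ is concave in $k>0$. Its tangent at $k=1$ gives (3.10).

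Write $M=\sqrt\rho\,X+\sqrt{1-\rho}\,Y$ with $X,Y$ independent standard Gaussians, and take $u(X)=\mathbb E[F(M)|X]/\mathbb EF$. This is log-concave by Prékopa's theorem. It is also the density, relative to the Gaussian, of $\sqrt\rho\,\tilde M+\sqrt{1-\rho}\,Y$, where $\tilde M$ has the tilted law. Couple $\tilde M$ optimally with a Gaussian. Convexity of relative entropy gives the standard bound (see [17])
$$\mathbb E[u\log u]\le\frac{\rho\,W(F)^2}{2(1-\rho)}.\tag{3.12}$$
The left side of (3.11) equals $(\mathbb EF)^2\|u\|_2^2$, so (3.10) finishes the proof. ∎

The last lemma will exclude very close pairs.

**Lemma 4.** *Let $\xi$ be a standard Gaussian vector independent of $M_{n-1}$. Uniformly for $x$ in a compact subset of $(0,\infty)$, the event*
$$\mathcal E=\{M_{n-1}<y,\ \ \xi^T(y-M_{n-1})^{-1}\xi\le n(1+n^{-2/5})\}$$
*has probability at most $e^{-cn^{1/10}}P(y)$.*

*Proof.* Put $m=\lfloor n^{1/10}\rfloor$ and $\eta=n^{-2/5}$. We show that on $\mathcal E$ the matrix can be enlarged by about $m$ rows while staying below $y$, and that this is rare.

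Build $T_{\ell+1}$ from $T_\ell$ by adding a top row, with diagonal entry $\alpha$ and bond $\beta^{(\ell)}\sim\chi_\ell/\sqrt n$. When $T_\ell<y$, put $\varrho_\ell=(\beta^{(\ell)})^2[(y-T_\ell)^{-1}]_{11}$. Then $T_{\ell+1}<y$ exactly when $y-\alpha-\varrho_\ell>0$, and in that case
$$\varrho_{\ell+1}=\frac{(\beta^{(\ell+1)})^2}{y-\alpha-\varrho_\ell}.$$
Tridiagonalizing from $\xi$ identifies $\mathcal E$ with $\{T_{n-1}<y,\ \varrho_{n-1}\le1+\eta\}$.

With probability at least $1/2$, independently of $\mathcal E$, the new variables in the next $m+2$ steps all satisfy $|\alpha|\le\eta$ and $|\beta^2-1|\le\eta$. Then $\varrho_\ell\le1+\epsilon$ with $0\le\epsilon\le\sqrt\eta$ implies $\varrho_{\ell+1}\le1+\epsilon+C\eta$. Since $m\eta\ll\sqrt\eta$, we get
$$\mathbb P(\mathcal E)\le2P_{n+1+m}(y).$$

The top block of size $n+1$ of $T_{n+1+m}$ is obtained in law from $T_{n+1}$ by adding independent variables $\chi_m^2/n$ to the $\beta_i^2$. The top eigenvector $v$ of $T_{n+1}$ is nonnegative, so this cannot lower the top eigenvalue.

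Suppose that the top eigenvalue is at least $1$, that all $|\alpha_i|\le1/2$, and that all $\beta_i\le2$. Then $2\sum v_iv_{i+1}\ge1/4$. If also every $\chi_m^2\ge m/2$, each bond grows by at least $m/(10n)$, and the top eigenvalue by at least $m/(40n)$. Hence
$$P_{n+1+m}(y)\le P\big(y-m/(40n)\big)+ne^{-cm}P(y)+e^{-cn}.$$
The first term is at most $e^{-cm}P(y)$ by (3.1). The last is negligible because $P(y)\ge e^{-C\sqrt n}$. ∎

## 4. Three regimes of distance.

Fix any $\tau>0$. Let $t\le\tau N^{-1/10}$ and let the first minimum be regular. The definitions give the identity
$$1+\log a-\tfrac12\log U-\frac{by_+^2}{V_+}+\frac{g(y_1)+g(y_2)}n=\frac{\Sigma(y_1)+\Sigma(y_2)}2+\Sigma_c(q)+\Big(bh-\frac\theta4\Big)(y_+^2-4)+\Big(\frac12+\frac\theta4\Big)y_-^2 .$$
We have $bh-\theta/4=O(t)$. Since $V_-\asymp t^3$, the last term can be absorbed into the Gaussian density of $y_-$. Thus (2.2) becomes
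$$\frac{\mathcal K}{\mathbb E\mathcal N}=n^{O(1)}\,e^{n\Sigma_c(q)+O(nt|y_+^2-4|)}\sqrt{\mathfrak m(y_1)\mathfrak m(y_2)}\;G(y_-)\,R,\tag{4.1}$$
where $G$ is a centred Gaussian density with variance of order $t^3/n$, and
$$R=\frac{\mathbb E_q[F_1F_2]}{t\,e^{g(y_1)+g(y_2)}\sqrt{P(y_1+1/n)P(y_2+1/n)}} .$$
As $G$ has unit mass, it suffices to bound the other factors uniformly.

Let $\Phi_y(\rho)=\mathbb E[F_y(M)F_y(M')]$, for copies of $M_{n-1}$ with correlation $\rho$. By (2.3), $F_1F_2\le\hat F_1\hat F_2d_+^2$. The Cauchy–Schwarz inequality in the Hermite expansion, with (2.4) and (2.6), gives
$$\mathbb E_q[F_1F_2]\le Ct^2(1+y_+^2)\sqrt{\Phi_{y_1}(w)\Phi_{y_2}(w)}.\tag{4.2}$$
Since $\Phi_y(w)\le\Phi_y(1)=\mathbb EF_y^2$, (3.2) shows that $R\le n^Ce^{C|y_2|}$.

This crude bound disposes of the region $|x_2|>L$, where $x_i$ corresponds to $y_i$. For $x_2<-L$ use the decrease of $\Sigma$. For $x_2>L$ use (3.1), together with the decay of $e^{n\Sigma(y)}$ as $y\to-\infty$. The region contributes at most $e^{-L'\sqrt n}$ to the integral of (4.1), with $L'\to\infty$ as $L\to\infty$.

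Fix a large $L$ and assume $|x_2|\le L$. The error in the exponent of (4.1) is then $O(t\sqrt n)$.

• *The far regime: $n^{-0.11}\le t\le\tau N^{-1/10}$.*

Lemmas 2 and 3 give
$$\log\Phi_y(w)\le2g(y)-2\sqrt n\,I(x)+O(n^{0.49}).\tag{4.3}$$
Hence $\log R\le-\frac12\sqrt n\,[I(x_1)+I(x_2)]+o(\sqrt n)$. By (2.7) and (3.9), the logarithm of (4.1), without the factor $G$, is at most
$$\sqrt n\,\Big[A_p\tau^5+\frac\theta2(x_2-x_*)-I(x_2)+o(1)\Big].\tag{4.4}$$
The maximum is at $x_2=2\sqrt\theta$ and equals $\sqrt n\,[A_p\tau^5-B_p+o(1)]$. This proves the upper bound in Theorem 2.

In the two remaining regimes $n\Sigma_c=O(n^{0.45})$. By (3.9) and the crude bound on $R$, the region $x_2<x_*/2$ contributes at most $e^{-c\sqrt n}$. So we assume $x_1,x_2\in[x_*/2,L]$.

• *The intermediate regime: $n^{-0.6}\le t\le n^{-0.11}$.*

By the Hermite expansion, $\Phi_y$ is a power series in $\rho$ with nonnegative coefficients. Therefore $\log\Phi_y$ is convex in $\log\rho$. Consider the ratio
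$$\frac{\Phi_y(w)}{e^{2g(y)}P(y+1/n)}.$$
At $t=0$ it is at most $n^C$, by (3.2). At $t=n^{-0.11}$ it is at most $e^{-c\sqrt n}$, by (4.3). Interpolation gives
$$R\le n^C\exp(-c\,t\,n^{0.61}).$$
The competing terms are $n\Sigma_c+O(t\sqrt n)=O(t\,n^{0.56})$, and $\mathfrak m\le n^C$. This regime contributes at most $\exp(-cn^{0.01})$.

• *The close regime: $0<t\le n^{-0.6}$.*

Now $n\Sigma_c+O(t\sqrt n)=O(1)$. By (2.4) and (2.6), the Gaussian variable $d_+/\omega$ has mean $1+O(n^{-1/2})$ and variance $O(1/n)$. It is independent of the $\hat M_i$. So the event $d_+/\omega>1+n^{-2/5}$ contributes at most $e^{-cn^{1/5}}$ to $R$.

Outside this event, if $F_1F_2>0$, then (2.3) forces
$$v_i^T(y_i-\hat M_i)^{-1}v_i\le\omega(1+n^{-2/5})$$
for at least one $i$. Together with $\hat M_i<y_i$, this is a copy $\mathcal E_i$ of the event in Lemma 4. Hölder's inequality gives
$$\mathbb E[\hat F_1\hat F_2\mathbf 1_{\mathcal E_1}]\le\|\hat F_2\|_2\,\|\hat F_1\|_4\,\mathbb P(\mathcal E_1)^{1/4},$$
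and likewise for $\mathcal E_2$. By (3.2), the interlacing bound $P_{n+3}\le P$, and Lemma 4, we get $R\le e^{-cn^{1/10}}$.

*Proof of Theorem 1.* Let $\tau<\tau_p$, so that (4.4) is at most $-c\sqrt n$. Add the three regimes and (3.8). The mean number of minima that are non-regular, or have another minimum at $1-q\le\tau N^{-1/10}$, is at most $e^{-cn^{0.01}}\mathbb E\mathcal N$. By Appendix A, $\mathcal N\ge\frac12\mathbb E\mathcal N$ with probability tending to one. Markov's inequality gives the theorem. ∎

## 5. The end of the annealed gap.

We prove the lower bound in Theorem 2. Restrict the integral of (4.1) to regular $y_1$, to $|x_2-2\sqrt\theta|\le n^{-1/20}$, and to $0\le\tau N^{-1/10}-t\le n^{-0.11}$. This region has volume at least $n^{-C}$, and on it $\log G(y_-)=O(n^{0.3})$. It suffices to show
$$\log\mathbb E_q[F_1F_2]\ge\sum_{i=1,2}\big[g(y_i)-\sqrt n\,I(x_i)\big]-o(\sqrt n).\tag{5.1}$$

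Since $U\ge aw$, (2.4) and (2.6) imply that both $d_i\ge\omega(1-n^{-1/4})$ with probability at least $1/2$. Suppose in addition that
$$v_i^T(y_i-\hat M_i)^{-1}v_i\le\omega(1-n^{-1/5}),\qquad i=1,2.$$
Then both Schur complements in (2.3) are at least $1/n$.

Given $\hat M_i<y_i$, these two conditions define symmetric convex sets for the centred Gaussian vector $(v_1,v_2)$. Such sets are positively correlated [18]. With $\tilde F_i=F_{y_i}\psi_{y_i}$, we obtain
$$\mathbb E_q[F_1F_2]\ge\frac1{2n^2}\,\mathbb E[\tilde F_1(\hat M_1)\tilde F_2(\hat M_2)].$$

Each $\tilde F_i$ is invariant under orthogonal conjugation and decreasing in the matrix order. Since $w>0$, the same holds for $\mathbb E[\tilde F_2(\hat M_2)|\hat M_1]$. Both this function and $\tilde F_1(\hat M_1)$ are thus decreasing in the ordered eigenvalues of $\hat M_1$.

The ordered eigenvalues range over a sublattice of $\mathbb R^{n-1}$. Their log-density has mixed derivatives $(\mu_i-\mu_j)^{-2}\ge0$. For such a law, decreasing functions are positively correlated (the FKG inequality [19]). The last expectation is therefore at least $\mathbb E\tilde F_1\,\mathbb E\tilde F_2$.

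Lemma 2(c) now gives (5.1). So the maximum of (4.4) is attained up to $o(\sqrt n)$, and Theorem 2 follows. ∎

## 6. Conclusions and open questions.

For typical minima, the coalescence found in [1] cannot be extended below $1-q\sim N^{-1/10}$. Almost every minimum is the only one in a Euclidean ball of radius of order $N^{9/20}$, on a sphere of radius $N^{1/2}$. The exponent $1/10$ combines the fifth power in $\Sigma_c$ with the cost $\sqrt N$ of stability.

The annealed count at this scale is dominated by $x_2=2\sqrt\theta=x_*/\sqrt2$. These neighbours lie *lower* than the reference minimum. In [1], the nearest neighbours of a state below the threshold lie higher.

The main open question is the quenched converse of Theorem 1. We expect that $N^{1/10}(1-q_{last})\to\tau_p$ in probability for a uniformly chosen minimum. Theorem 2 does not prove this, since a large mean does not imply typical existence. A proof would seem to require a three-point count conditioned on the reference Hessian. It is also open whether the minima reached by gradient descent, which need not be uniformly distributed, have the same gap.

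## Appendix A: The number of minima.

Let $\mathcal N_r$ be the number of regular minima. We show that
$$\mathbb E\mathcal N_r^2\le(1+o(1))(\mathbb E\mathcal N_r)^2 .$$
With (3.8), this gives $\mathcal N/\mathbb E\mathcal N\to1$ in probability. The division into large and small overlaps follows [6], which treats energies below the threshold. Here Lemma 3 handles the positivity constraint.

Pairs with $q=\pm1$ contribute at most $2\mathbb E\mathcal N_r$. This is negligible because $\Sigma(2)>0$. Fix a small $q_0>0$.

**Overlaps $q_0\le|q|<1$.** Use $F_1F_2\le\hat F_1\hat F_2|d_1d_2|$. For regular energies, (3.2) gives $\mathbb E\hat F_1\hat F_2\le e^{n+o(n)}$. By (2.5) and Hölder's inequality with a large exponent, $|d_1d_2|$ cancels the singular denominator of (2.2), at an arbitrarily small cost in the exponential rate. The Gaussian tail of $y_+$ then bounds this contribution by
$$(\mathbb E\mathcal N_r)^2\exp\Big(n\sup_{q_0\le|q|<1}\big[4b\max(h,0)-\tfrac12\log U\big]+o(n)\Big).$$

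Since $\frac12\log U>(U-1)/(U+1)$ for $U>1$, it suffices to prove $4bh\le(U-1)/(U+1)$. This is clear for $w\le0$. For $w>0$ it reads
$$(1+w)(U+aw)\ge4bw(U+1).\tag{A.1}$$
Convexity gives $aw\le U\le a(1+w^2)/2$. The inequality (A.1) holds whenever $U+1\le p(1+w)/2$, because $2aw(1+w)$ then lies between its two sides. In particular it holds with $U$ replaced by $aw$.

If $1+w\ge4bw$, monotonicity in $U$ finishes the argument. Otherwise $w>p/(3p-4)\ge1/a$, and then $a(1+w^2)/2+1\le p(1+w)/2$. So (A.1) always holds, and this contribution is exponentially small.

**Overlaps $|q|\le q_0$.** Here $V_\pm=1+O(|q|^3)$ and $\omega=1-O(q^2)$. For regular energies, $d_i-y_i$ has conditional variance at most $2/n$ and conditional mean $O(q)$. Indeed, $f''+pf$ is uncorrelated with $f$ at the same point and has covariance $O(q)$ with $f$ at the other. The covariance matrix of the conditioning variables is diagonal up to $O(q)$.

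Put $\rho=|w|\le|q|$ and write $M_n=\sqrt\rho\,X+\sqrt{1-\rho}\,Y$, with independent copies $X,Y$ of $M_n$. Let $\hat X$ be the top minor of $X$ of size $n-1$, and let $(v,d)$ be the last column of $y-M_n$. Define
$$u_y(\hat X,v,d)=\mathbb E[F_y(M_n)\,|\,\hat X,v,d]\big/\mathbb EF_y .$$
This function is log-concave, and it is nondecreasing in $d$.

Its entropy is at most that of the pair ($X$, last column) under the tilt by $F_y$. The entropy of $X$ is bounded by (3.12). Given $X$, the untilted entries of $M_n$ are independent, and each belongs to at most two columns. By Shearer's inequality and permutation symmetry, the last column therefore adds at most $2/n$ times the entropy of the tilted $M_n$. That entropy is at most $\log(\mathbb EF_y^2/(\mathbb EF_y)^2)=O(\sqrt n)$. Thus
$$\mathbb E[u_y\log u_y]\le|q|\,n^{0.38}+Cn^{-1/2}\le Cn^{-0.12}(1+nq^2).\tag{A.2}$$

Realize $\hat M_1,\hat M_2$ with the common part $\pm\sqrt\rho\,\hat X$ and independent remainders. Integrating out the remainders gives
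$$\frac{\mathbb E_q[F_1F_2]}{\mathbb EF_{y_1}\mathbb EF_{y_2}}\le\prod_{i=1,2}\big(\mathbb E_q\,u_{y_i}(\hat X,v_i,d_i)^2\big)^{1/2}.$$
By monotonicity we may replace $d_i$ by $y_i+\sqrt{2/n}\,(\lambda+|\xi|)$, where $\xi$ is standard normal and $\lambda=C|q|\sqrt n$. The resulting law of the column has density at most
$$2\omega^{-(n-1)/2}e^{\lambda|\xi|+\lambda^2/2}$$
with respect to its GOE law. For $k\ge2$, the $L^{k/(k-1)}$ norm of this density is at most $e^{C(1+nq^2)/k}$.

Take $k=n^{0.06}$. Hölder's inequality, (3.10) and (A.2) give
$$\mathbb E_q[F_1F_2]\le\mathbb EF_{y_1}\mathbb EF_{y_2}\exp\big(Cn^{-0.06}(1+nq^2)\big).$$
By (2.1) and (2.2), the contribution of $|q|\le q_0$ to $\mathbb E\mathcal N_r^2/(\mathbb E\mathcal N_r)^2$ is at most
$$\frac{|S^{n-1}|}{|S^n|}\int_{-q_0}^{q_0}\frac{U^{-(n-1)/2}}{\sqrt{(1-q^2)(1-r^2)}}\;e^{Cn|q|^3+Cn^{-0.06}(1+nq^2)}\,dq .$$
The prefactor is asymptotic to $\sqrt{n/2\pi}$, and $U=1+q^2+O(q^4)$. Rescale $q$ by $n^{-1/2}$. For small $q_0$, dominated convergence shows that the expression tends to one. ∎
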